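# Federated Optimization with Fixed-Accuracy Local Solvers: The Exact Rate of DANE+

Claude

*Autonomous unpublished manuscript*

## Abstract

DANE+ (Jiang et al., 2024a) lets each client stop its local solver once a relative error test is passed. Its $O(1/R)$ guarantee for convex problems needs tolerances with $\sum_r\sigma_r^2<\infty$, so the prescribed local work grows from round to round. Two modifications, FedRed and S-DANE, avoid this growth. We ask what the unmodified method does when the tolerance is left fixed, and whether client heterogeneity amplifies the local errors.

We show that (i) with a fixed tolerance $\sigma$, the worst-case error after $R$ rounds is $R^{-\sqrt{1-\sigma^2}+o(1)}$. The exponent does not depend on the Hessian dissimilarity $\delta_A$, provided that $\delta_A<(1-\sigma^2)\lambda$, where $\lambda$ is the regularization parameter. This proviso is necessary up to a factor of four. (ii) For nonincreasing tolerances, the $O(1/R)$ rate holds if and only if $\sum_r\sigma_r^2/r<\infty$. (iii) For one machine, we prove the bound on the inexact proximal-point method that Barré, Taylor and Bach (2020) found numerically, including its constant.

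| Method | Tolerances | Worst-case error divided by $\lambda D^2$ | Source |
|---|---|---|---|
| DANE+ | $\sum_r\sigma_r^2\le 1/8$ | $\le 1/R$ | Jiang et al. (2024a) |
| S-DANE | $\sigma=1/2$ | $\le 1/(2R)$ | Jiang et al. (2024b) |
| Proximal point | fixed $\sigma$ | $\le\frac{1+\sigma}{4}R^{-\alpha}$, empirical | Barré et al. (2020) |
| Proximal point | fixed $\sigma$ | between $\frac{\alpha^2}{16}R^{-\alpha}$ and $\frac{1+\sigma}{4}R^{-\alpha}$ | **Theorems 1, 4** |
| DANE+ | fixed $\sigma$ | $R^{-\alpha+o(1)}$ | **Theorem 1** |
| DANE+ | nonincreasing | $O(1/R)$ iff $\sum_r\sigma_r^2/r<\infty$ | **Corollary 6** |

*Table 1. Guarantees for general convex functions, where $\alpha=\sqrt{1-\sigma^2}$ and $D=\|x_0-x^\star\|$. The first two rows use $\lambda=2\delta_A$.*

## 1 Introduction

Federated methods spend local computation in order to save communication. DANE (Shamir et al., 2014) does so by giving each client a regularized, drift-corrected subproblem and averaging the solutions. Jiang et al. (2024a) proved that on convex problems its number of rounds is governed by the averaged Hessian dissimilarity $\delta_A$, which can be far below the smoothness constant.

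The subproblems can only be solved approximately. A natural stopping test asks that the subproblem's gradient be at most $\sigma_r\lambda$ times the length of the local step. DANE+ keeps the $O(1/R)$ rate under this test when $\sum_r\sigma_r^2\le1/8$ (Jiang et al., 2024a, Theorem 4). Such tolerances put a factor $\log r$ into the local complexity. The second regularizer of FedRed, from the same paper, removes this factor, as does the auxiliary prox-center of S-DANE (Jiang et al., 2024b).

These works do not say how much DANE+ loses if the tolerance is never tightened. One might expect the loss to depend on heterogeneity. Dissimilar clients take different steps, so the test admits errors that are larger relative to the averaged step. We determine the loss and find that its exponent is independent of heterogeneity.

**Contributions.**

- We find the exact convergence exponent of DANE+ with a fixed tolerance, for heterogeneous clients and without smoothness assumptions.
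- We characterize the nonincreasing tolerance sequences that preserve the $O(1/R)$ rate. For example, $\sigma_r\asymp1/\log r$ suffices, while $\sigma_r\asymp1/\sqrt{\log r}$ does not.
- We prove the empirical bound of Barré et al. (2020) and a lower bound of the same order.

**Related work.** With one client, DANE+ is the proximal-point method with the relative error criterion of Rockafellar (1976), who assumed $\sum_r\sigma_r<\infty$. Han and He (2001) obtained convergence under $\sum_r\sigma_r^2<\infty$. Solodov and Svaiter (1999) allow a fixed tolerance by adding a correction step. Gárciga Otero et al. (2001) showed that the iterates can be unbounded without that step, even in convex minimization.

For exact steps, the $O(1/R)$ rate is due to Güler (1991) and the sharp constant $1/4$ to Taylor et al. (2017). The closest work to ours is Barré et al. (2020). They obtained the exponent $\sqrt{1-\sigma^2}$ for one machine from numerical performance estimation, and PEPit (Goujaud et al., 2024) records their formula as an empirical bound. We know of no earlier proof of this exponent in either direction.

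Relative errors have also been studied for gradient methods. Vernimmen and Glineur (2025) bound the gradient norm by the initial function gap. Vasin and Gasnikov (2026) show that a fixed relative error rules out the accelerated rate for a class of methods.

Our proofs use three established devices: weighted potential functions, hard instances that are maxima of linear forms with a triangular structure (as in Harvey et al., 2019), and the selection of a good dyadic averaging scale from ergodic theory (see Jones et al., 1996).

## 2 Problem formulation and background

We minimize $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is convex and continuously differentiable. We assume that $f$ has a minimizer $x^\star$, with value $f^\star$.

**Notation.** We write $\operatorname{Avg}$ for the mean over $i\in[n]$, and set $h_i=f_i-f$ and $D=\|x_0-x^\star\|$.

**Dissimilarity.** The functions have averaged Hessian dissimilarity $\delta_A$ (Khaled and Jin, 2023) if
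$$\operatorname{Avg}\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta_A^2\|x-y\|^2\qquad\text{for all }x,y.$$

**Method.** Fix $\lambda>0$. In round $r\ge1$ of DANE+, client $i$ computes an approximate minimizer $x_{i,r}$ of
$$\phi_{i,r}(x)=f_i(x)-\langle\nabla h_i(x_{r-1}),x\rangle+\tfrac\lambda2\|x-x_{r-1}\|^2 .$$
The server then sets $x_r=\operatorname{Avg}x_{i,r}$. The only requirement on the local solvers is
$$\operatorname{Avg}\|\nabla\phi_{i,r}(x_{i,r})\|^2\le\sigma_r^2\lambda^2\operatorname{Avg}\|x_{i,r}-x_{r-1}\|^2. \tag{1}$$
This is the test of Jiang et al. (2024a, Theorem 4), whose $e_{r-1}$ equals $\sigma_r\lambda$.

**Goal.** Given tolerances $(\sigma_r)$ and a number $\delta\ge0$, we want to determine
$$W_R=\sup\frac{f(x_R)-f^\star}{\lambda D^2}.$$
The supremum is over all $d$ and $n$, all problems with $\delta_A\le\delta\lambda$, and all runs with $D>0$ that satisfy (1). When $\sigma_r^2+\delta<1$ the function values are nonincreasing, by (6) below, so the last iterate is also the best one.

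## 3 DANE+ with a fixed tolerance

Throughout this section, $\sigma_r=\sigma\in[0,1)$ and $\alpha=\sqrt{1-\sigma^2}$. Proofs not given here are in Appendix B.

### 3.1 Theory

**Theorem 1.** *Let $\sigma^2+\delta<1$. For every $a\in(0,\alpha)$ there is $C=C(\sigma,\delta,a)$ such that, for all $R\ge1$,*
$$\frac{\alpha^2}{16}\,R^{-\alpha}\le W_R\le C\,R^{-a}.$$
*If $\delta=0$, then $W_R\le\frac12R^{-\alpha}$.*

Thus every fixed positive tolerance costs a power of $R$. For the usual choice $\lambda=2\delta_A$ and $\sigma=1/2$, the exponent is $\sqrt3/2$. S-DANE has exponent $1$ at the same tolerance, so its correction step gives a polynomial improvement in the worst case.

The loss arises because admissible errors can push the iterates away from $x^\star$ while $f$ decreases. The squared distance can grow like $R^{1-\alpha}$, and this factor multiplies the usual $1/R$.

Our one-round analysis charges heterogeneity against the whole step $x_{r-1}-x_r$ and gives only the exponent $\sqrt{1-\sigma^2/(1-\delta)}$. To reach $\alpha$, we charge it against the deviation of the step from a moving average. Convexity inequalities between distant rounds then pay for that deviation.

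**Remark 2 (the condition on $\delta$).** Theorem 1 assumes $\delta<(1+\sigma)(1-\sigma)$. If $\delta\ge4(1-\sigma)$, the method can diverge. Take $\lambda=1$, $d=1$, $f_1=0$ and $f_2(x)=\delta x^2$, so that $\delta_A=\delta$. Let each client return the point with $\nabla\phi_{i,r}(x_{i,r})=\sigma(x_{i,r}-x_{r-1})$. Then
$$x_r=\Big(1-\frac{\delta}{2(1-\sigma)}-\frac{\delta}{2(2\delta+1-\sigma)}\Big)x_{r-1},$$
and the factor is less than $-1$.

Smoothness does not improve the exponent.

**Proposition 3.** *Let $\sigma\in(0,1)$, $L>0$ and $a>\alpha$. If the supremum defining $W_R$ is restricted to $L$-smooth functions, it is still at least $cR^{-a}$, where $c=c(\sigma,a,L/\lambda)>0$.*

### 3.2 One machine

For $n=1$ we obtain the formula proposed by Barré et al. (2020). Differentiability is not needed.

**Theorem 4.** *Let $f$ be closed, proper and convex, with a minimizer $x^\star$. Suppose that for each $r\ge1$ some $g_r\in\partial f(x_r)$ satisfies $\|g_r+\lambda(x_r-x_{r-1})\|\le\sigma\lambda\|x_r-x_{r-1}\|$. Then, for all $R\ge1$,*
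$$f(x_R)-f^\star\le\frac{(1+\sigma)\,\lambda D^2}{4\,R^{\sqrt{1-\sigma^2}}}.$$

## 4 DANE+ with varying tolerances

### 4.1 Theory

For a sequence $\mathbf s=(s_k)$ in $[0,1)$, define
$$\alpha_k=\sqrt{1-s_k^2},\qquad T_k=\sum_{j=1}^k\alpha_j^{-2},\qquad\Gamma_R(\mathbf s)=\prod_{k=2}^R\Big(1-\frac1{\alpha_kT_k}\Big). \tag{2}$$

**Theorem 5.** *Suppose that $\sigma_r^2+\delta<1$ for all $r$, and write $\boldsymbol\sigma=(\sigma_r)$. Then*
$$W_R\le\tfrac12\,\Gamma_R\big(\boldsymbol\sigma/\sqrt{1-\delta}\big).$$
*If the tolerances are nonincreasing, then also*
$$W_R\ge\frac{1-\sigma_1^2}{16}\,\Gamma_R(\boldsymbol\sigma),$$
*and this lower bound holds for identical clients in dimension $R+1$.*

For identical clients, this determines $W_R$ for every nonincreasing schedule, up to the factor $8/(1-\sigma_1^2)$. For general clients it gives an exact criterion.

**Corollary 6.** *Let $\sup_r\sigma_r^2+\delta<1$. If $\sum_r\sigma_r^2/r<\infty$, then $W_R=O(1/R)$. For nonincreasing tolerances, the converse also holds.*

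**Corollary 7.** *Let each $f_i$ be $L$-smooth, with $L\ge\delta_A>0$, and let $\lambda=2\delta_A$. Then DANE+ achieves $f(x_R)-f^\star=O(\delta_AD^2/R)$ with*
$$K_r=O\Big(\frac L{\delta_A}\ln\Big(\frac L{\delta_A}\ln(r+2)\Big)\Big)$$
*local gradient steps in round $r$.*

### 4.2 Comparison to existing guarantees

Corollary 7 replaces the $\ln r$ in Corollary 5 of Jiang et al. (2024a) by $\ln\ln r$, with no change to the method. FedRed and S-DANE have no such factor, and we do not improve their complexities. Theorem 1 shows that an analysis of DANE+ based only on test (1) cannot match them with a fixed positive tolerance. Our lower bounds use adversarial errors admitted by that test; a particular solver may do better.

## 5 Conclusion

A fixed relative tolerance $\sigma$ lowers the convergence exponent of DANE+ from $1$ to exactly $\sqrt{1-\sigma^2}$. Heterogeneity below $(1-\sigma^2)\lambda$ lowers it no further. We have not determined whether Theorem 1 holds with $a=\alpha$ when $\delta,\sigma>0$, or what the rate is for $1-\sigma^2\le\delta<4(1-\sigma)$.

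# Appendix

## A Technical Preliminaries

### A.1 Basic Definitions

After dividing the functions by $\lambda$ and translating, we may assume $\lambda=1$, $\delta_A\le\delta$, $x^\star=0$ and $f^\star=0$. Put $F_k=f(x_k)$ and $v_k=x_{k-1}-x_k$. Round $k$ produces the affine minorant
$$\ell_k(x)=\operatorname{Avg}\big[f_i(x_{i,k})+\langle\nabla f_i(x_{i,k}),x-x_{i,k}\rangle\big]\le f(x).$$
Let $g_k$ be its slope, and define
$$\eta_k=F_k-\ell_k(x_k)\ge0,\qquad\hat F_k=\ell_k(x_{k-1})=F_k-\eta_k+\langle g_k,v_k\rangle .$$
Evaluating $\ell_k\le f$ at $x_{k-1}$ and at $0$ gives
$$F_{k-1}-F_k\ge\langle g_k,v_k\rangle-\eta_k,\qquad F_k\le\langle g_k,x_k\rangle+\eta_k. \tag{3}$$

### A.2 Useful Lemmas

**Lemma 8.** *Let $\sigma_k^2+\delta<1$ and $s_k=\sigma_k/\sqrt{1-\delta}$. For all $c\in[s_k^2,1]$ and $y\in\mathbb R^d$,*
$$\|g_k-v_k\|^2+2c\big[f(y)+\langle\nabla f(y),x_k-y\rangle-\ell_k(x_k)\big]\le\sigma_k^2\|v_k\|^2+c\delta\|y-x_{k-1}\|^2. \tag{4}$$

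*Proof.* Let $u_i=x_{i,k}-x_k$ and
$$\varepsilon_i=\nabla\phi_{i,k}(x_{i,k})=\nabla f_i(x_{i,k})-\nabla h_i(x_{k-1})+u_i-v_k.$$
Then $\operatorname{Avg}u_i=0$ and $\operatorname{Avg}\varepsilon_i=g_k-v_k$. Put $U^2=\operatorname{Avg}\|u_i\|^2$, $E^2=\operatorname{Avg}\|\varepsilon_i-(g_k-v_k)\|^2$ and $Y=\|y-x_{k-1}\|$. Test (1) becomes
$$\|g_k-v_k\|^2\le\sigma_k^2\|v_k\|^2+\sigma_k^2U^2-E^2.$$

Let $\Theta$ be the bracket in (4). In the definition of $\ell_k(x_k)$, bound $f_i(x_{i,k})$ below by the tangent of $f_i$ at $y$. This gives
$$\begin{aligned}\Theta&\le\operatorname{Avg}\langle\nabla f_i(x_{i,k})-\nabla f_i(y),u_i\rangle\\&=\operatorname{Avg}\langle\varepsilon_i+\nabla h_i(x_{k-1})-\nabla h_i(y)-u_i,\,u_i\rangle\le EU+\delta YU-U^2.\end{aligned}$$
Now use $2cEU\le E^2+cU^2$ and $2YU\le Y^2+U^2$. The left side of (4) is at most
$$\sigma_k^2\|v_k\|^2+c\delta Y^2+\big(\sigma_k^2-c(1-\delta)\big)U^2,$$
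and the last term is nonpositive. ∎

Taking $y=x_k$, first with $c=s_k^2$ and then with $c=1$, yields
$$\|g_k-v_k\|^2+2s_k^2\eta_k\le s_k^2\|v_k\|^2, \tag{5}$$
$$\eta_k\le\tfrac12\|v_k\|^2,\qquad\|g_k\|^2+(1-\sigma_k^2-\delta)\|v_k\|^2\le2(\hat F_k-F_k)\le2(F_{k-1}-F_k). \tag{6}$$
In particular, $F_k\le\hat F_k\le F_{k-1}$.

**Lemma 9.** *Assume (3). Let $T'\ge0$, $b\ge0$, $\beta>1$ and $T=\beta^2T'+b\beta$. Then*
$$\begin{aligned}&\beta^2\big(T'F_{k-1}+\tfrac12\|x_{k-1}\|^2\big)-\big(TF_k+\tfrac12\|x_k\|^2\big)\\&\qquad\ge\frac{\beta^2}{2(\beta^2-1)}\Big[2(T-T')\langle g_k,v_k\rangle-\|v_k\|^2-b^2\|g_k\|^2\Big]-T\eta_k.\end{aligned}$$

*Proof.* The function values on the left equal $\beta^2T'(F_{k-1}-F_k)-b\beta F_k$. By (3) and $x_{k-1}=x_k+v_k$, the left side is at least
$$\beta^2T'\langle g_k,v_k\rangle-T\eta_k+\tfrac{\beta^2}2\|v_k\|^2+\tfrac{\beta^2-1}2\|x_k\|^2+\beta\langle\beta v_k-bg_k,x_k\rangle.$$
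The last two terms sum to at least $-\frac{\beta^2}{2(\beta^2-1)}\|\beta v_k-bg_k\|^2$. Expanding this square proves the claim. ∎

## B Proofs of main results

### B.1 Upper bound in Theorem 5

Define $\alpha_k$ and $T_k$ by (2) from $s_k=\sigma_k/\sqrt{1-\delta}$, with $T_0=0$. We may assume $s_k>0$, by enlarging zero tolerances slightly and passing to the limit.

The equation
$$T_k=\beta_k^2T_{k-1}+\beta_k/\alpha_k$$
has a root $\beta_k\in(1,1/\alpha_k]$. Apply Lemma 9 with $T=T_k$, $T'=T_{k-1}$, $b=1/\alpha_k$ and $\beta=\beta_k$. By (5), its bracket equals
$$\alpha_k^{-2}\big(s_k^2\|v_k\|^2-\|g_k-v_k\|^2\big)\ge2s_k^2\eta_k/\alpha_k^2 .$$
Since $\beta_k\le1/\alpha_k$, we also have
$$(\beta_k^2-1)T_k=\beta_k^2/\alpha_k^2-\beta_k/\alpha_k\le\beta_k^2s_k^2/\alpha_k^2 .$$
So the right side in Lemma 9 is nonnegative.

Put $\Psi_k=F_k+\|x_k\|^2/(2T_k)$. Since $\beta_1^2=T_1$, we obtain
$$\Psi_1\le\tfrac12D^2,\qquad\Psi_k\le\frac{\beta_k^2T_{k-1}}{T_k}\Psi_{k-1}=\Big(1-\frac{\beta_k}{\alpha_kT_k}\Big)\Psi_{k-1}\quad(k\ge2). \tag{7}$$
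As $\beta_k>1$, this gives $F_R\le\frac12\Gamma_R(\mathbf s)D^2$. ∎

**Constant sequences.** If $\alpha_k=\alpha$ for all $k$, then
$$F_k+\frac{\alpha^2}{2k}\|x_k\|^2\le\frac{D^2}{2k^\alpha}. \tag{8}$$
For $\alpha=1$ this is the bound $\Psi_k\le\frac12\Gamma_kD^2$. For $\alpha<1$ and $k\ge2$, the equation for $\beta=\beta_k$ gives
$$\frac k{k-1}=\frac{\beta(\beta-\alpha)}{1-\alpha\beta}.$$
The right side equals $1$ at $\beta=1$. On $[1,1/\alpha)$, the derivative of its logarithm with respect to $\ln\beta$ is
$$1+\frac{1-\alpha^2}{1+\alpha^2-\alpha(\beta+1/\beta)}\ge\frac2{1-\alpha}.$$
Hence $\beta_k^2\le(k/(k-1))^{1-\alpha}$, and (7) telescopes to (8).

### B.2 Lower bound in Theorem 5

All clients will hold the same function $f$ and return the same point. Test (1) then reads $\|g_k-v_k\|\le\sigma_k\|v_k\|$, with $g_k=\nabla f(x_k)$. We build a polyhedral example first and smooth it at the end.

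**Step 1: parameters.** Define $\alpha_k$ and $T_k$ by (2) from $\boldsymbol\sigma$. The $\alpha_k$ are nondecreasing, so $\tau_k:=1/(\alpha_k^2T_k)\le1/k$. Define $(\rho_k)_{k\ge0}$ by $\rho_1=1$ and
$$\rho_{k-1}=\rho_k\big[1-(1-\alpha_k)(\tau_k-\tau_k^2/2)\big]\qquad(k\ge1).$$
For $k\ge1$, let $\psi_k=\rho_k/T_k$ and $\bar F_k=\frac{1-\alpha_k}{2\alpha_k}\psi_k$.

We have $T_{k-1}=(1-\tau_k)T_k$ and $(1-\alpha_k)(\alpha_k+\frac12)\le\frac9{16}$. It follows that, for $k\ge2$,
$$1+\alpha_k\tau_k\le\frac{\psi_{k-1}}{\psi_k}\le\frac1{1-\alpha_k\tau_k}\Big(1+\frac9{16}\frac{\tau_k^2}{1-\tau_k}\Big). \tag{9}$$
Thus $\bar F_{k-1}\ge(1+\alpha_k\tau_k)\bar F_k$. Since $\tau_k^2/(1-\tau_k)\le1/(k(k-1))$, we also get
$$\psi_R\ge e^{-9/16}\alpha_1^2\,\Gamma_R(\boldsymbol\sigma). \tag{10}$$

Let $k^*$ be the largest $k\le R$ with $\bar F_k\ge\psi_R/4$, or $0$ if there is none. Define
$$G_k=\frac{\bar F_k}{\alpha_kT_k}=\alpha_k\tau_k\bar F_k\quad(1\le k\le k^*),\qquad G_k=\frac{\psi_R}{8T_R}\quad(k^*<k\le R+1).$$
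This sequence is positive and nonincreasing.

Prescribe the values $F_R=\psi_R/8$ and $F_{k-1}=F_k+G_k$. Since $T_R\ge R$, we have $F_{k^*}\le\psi_R/4$. Backward induction then gives $F_k\le\bar F_k$ for $1\le k\le k^*$.

**Step 2: the function and the run.** Let $e_1,\dots,e_{R+1}$ be the standard basis of $\mathbb R^{R+1}$ and put $G_{R+2}=0$. Define
$$g_k=\sum_{j=k}^{R+1}\sqrt{G_j-G_{j+1}}\;e_j,\qquad f(x)=\max\{0,\langle g_1,x\rangle,\dots,\langle g_{R+1},x\rangle\}.$$
Then $\langle g_j,g_k\rangle=G_{\max(j,k)}$, and $0$ minimizes $f$.

Set $x_R=(F_R/G_{R+1})\,g_{R+1}$. For $k=R,\dots,1$, set
$$p_k=x_k-\frac{F_k}{G_k}g_k,\qquad x_{k-1}=x_k+g_k-q_kp_k,$$
where $q_k$ is the largest number in $[0,1]$ with $q_k\|p_k\|\le(\sigma_k/\alpha_k)\sqrt{G_k}$.

We claim that $x_k$ is a nonnegative combination of $g_{k+1},\dots,g_{R+1}$ and that $\langle g_{k+1},x_k\rangle=F_k$. This holds for $k=R$. If it holds for $k$, the formula for $\langle g_j,g_k\rangle$ shows that
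$$\langle g_j,x_k\rangle=F_k\quad(j\le k+1),\qquad\langle g_j,x_k\rangle\le F_k\quad(j>k+1).$$
Thus $p_k\perp g_k$, and so $\langle g_k,x_{k-1}\rangle=F_k+G_k=F_{k-1}$. Also $x_{k-1}=(1-q_k)x_k+(1+q_kF_k/G_k)g_k$. This proves the claim for $k-1$.

Consequently $f(x_k)=F_k$ and $g_k\in\partial f(x_k)$. The vector $v_k-g_k=-q_kp_k$ is orthogonal to $g_k$ and has norm at most $(\sigma_k/\alpha_k)\|g_k\|$. By Pythagoras, $\|g_k-v_k\|\le\sigma_k\|v_k\|$.

**Step 3: the initial distance.** We show by backward induction that $\|x_k\|^2\le\rho_k$ for $k\le k^*$.

For $k^*<k\le R$ we have $g_k=g_{R+1}$ and $p_k=0$. Hence $\|x_{k^*}\|^2=F_{k^*}^2/G_{R+1}\le\rho_R/2$. For the same indices,
$$\rho_k-\rho_{k-1}\le2\bar F_k/\alpha_k\le\psi_R/(2\alpha_k^2).$$
Summing gives $\rho_{k^*}\ge\rho_R/2$, which proves the base case.

Now let $1\le k\le k^*$ and $\|x_k\|^2\le\rho_k$. We drop the index $k$ from scalars. Put $A=F/\sqrt G$, so that
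$$A\le\bar A:=\bar F/\sqrt G=\sqrt{\rho(1-\alpha)/2}.$$
Decomposing $x_{k-1}$ along $g_k$ and $p_k$ gives
$$\|x_{k-1}\|^2\le(A+\sqrt G)^2+\Big(\sqrt{\rho-A^2}-\frac\sigma\alpha\sqrt G\Big)_+^2 .$$
The derivative of the second term in $A$ is at least $-2A$, so the right side increases with $A$. Replace $A$ by $\bar A$ and drop the positive part. Using
$$\frac\sigma\alpha\sqrt{\rho-\bar A^2}=\frac{1+\alpha}\alpha\bar A,\qquad\sqrt G=\alpha\tau\bar A,$$
we get
$$\|x_{k-1}\|^2\le\rho-\frac{2\bar A\sqrt G}\alpha+\frac G{\alpha^2}=\rho-(2\tau-\tau^2)\bar A^2=\rho_{k-1}.$$

Therefore $\|x_0\|^2\le\rho_0\le1$. By (10) and $e^{9/16}<2$,
$$f(x_R)=\psi_R/8>\alpha_1^2\,\Gamma_R(\boldsymbol\sigma)/16. \tag{11}$$

**Step 4: differentiability.** Carry out the construction with tolerances $(1-\epsilon)\sigma_k$. For small $\epsilon>0$, the strict bound (11) still holds with the original right side. Each residual $\varepsilon_k=g_k-v_k$ now either vanishes or satisfies $\|\varepsilon_k\|<\sigma_k\|v_k\|$. Moreover, $x_k=\operatorname{prox}_f(x_{k-1}+\varepsilon_k)$.

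The Moreau envelope $f_\theta(x)=\min_y\{f(y)+\|x-y\|^2/(2\theta)\}$ is convex and $1/\theta$-smooth, with minimum value $0$ at $0$. As $\theta\to0$ it converges uniformly to $f$, because $f$ is Lipschitz. So the points
$$\tilde x_0=x_0,\qquad\tilde x_k=\operatorname{prox}_{f_\theta}(\tilde x_{k-1}+\varepsilon_k)$$
converge to $x_k$. For small $\theta$, they form a run on $f_\theta$ that satisfies (1) and the lower bound in (11). ∎

### B.3 Proof of Theorem 1

The lower bound follows from Theorem 5 and $1-\alpha/k\ge(1-1/k)^\alpha$. The bound for $\delta=0$ is (8). It remains to prove $W_R\le CR^{-a}$.

By (7), $F_1$ and $\|x_1\|^2$ are $O(D^2)$. After discarding the first round and rescaling, we may therefore assume $F_0\le1$, $\|x_0\|\le1$ and $R\ge2$. Continue the run indefinitely with exact local solutions. For $k\le0$, set $x_k=x_0$ and $v_k=g_k=0$.

**Weights and conventions.** We will choose a large integer $J$, and then a large number $k_0$. Put
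$$w_k=\big(k_0+\min\{\max\{k,0\},R\}\big)^a,\qquad\|z\|_w^2=\sum_{k\in\mathbb Z}w_k\|z_k\|^2,\qquad\Delta=\sum_{k\ge1}w_k(F_{k-1}-F_k).$$
The weights are bounded, so $\Delta<\infty$. The following conventions are uniform in $R$, the problem and the run:

- $O(\cdot)$ hides constants that depend only on $\sigma,\delta,a$.
- $o(1)$ tends to zero as $k_0\to\infty$ with $J$ fixed.
- $C$ may also depend on $J$ and $k_0$.
- $A\lesssim B$ means $A\le B+\big(O(J^{-1/2})+o(1)\big)\Delta+C$.

We have $w_{k+j}=(1+o(1))w_k$ for $|j|\le4^J$. By (6), each of $\|g\|_w^2$, $\|v\|_w^2$ and $\sum_{k\ge1}w_k\eta_k$ is $O(\Delta)$.

**Step 1: an averaging scale.** For an integer $m$, let
$$V_k=\frac1m\sum_{j=0}^{m-1}v_{k-j}=\frac{x_{k-m}-x_k}m.$$
We claim that some $m\in\{2^J,2^{J+1},\dots,2^{2J-1}\}$ satisfies
$$\|V\|_w^2+\|v-V\|_w^2\le\Big(1+\frac{16}J+o(1)\Big)\|v\|_w^2, \tag{12}$$
$$\sum_kw_k\|V_{k+m}-V_k\|^2\le\Big(\frac{16}J+o(1)\Big)\|v\|_w^2. \tag{13}$$

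Let $\nu$ be the measure on the unit circle with density $\|\sum_k\sqrt{w_k}\,v_kz^k\|^2$ with respect to normalized arc length. Its mass is $\|v\|_w^2$. Consider any $P(z)=\sum_{|j|\le4^J}c_jz^j$ with $\sum_j|c_j|\le2$. Parseval's identity and the slow variation of $w$ give
$$\sum_kw_k\Big\|\sum_jc_jv_{k-j}\Big\|^2=\int|P|^2\,d\nu+o(1)\|v\|_w^2 .$$

Let $M=\frac1m\sum_{j=0}^{m-1}z^j$ and $t=m|1-z|$. Put $\omega_m=\min\{t,4/t\}\le2$, with $\omega_m=0$ at $z=1$. We have $|M|\le\min\{1,2/t\}$, and both $|1-M|$ and $|1-z^{-m}|$ are at most $\min\{2,t\}$. Hence
$$|M|^2+|1-M|^2\le1+2\omega_m,\qquad|(z^{-m}-1)M|^2\le2\omega_m .$$
For each $z$, the sum of $\omega_m$ over all powers of two is at most $8$. So one of our $J$ values of $m$ has $\int\omega_m\,d\nu\le8\|v\|_w^2/J$. This proves (12) and (13). Fix this $m$.

**Step 2: comparison with later iterates.** For $k\ge0$,
$$m\langle g_{k+1},V_{k+m}\rangle=\ell_{k+1}(x_k)-\ell_{k+1}(x_{k+m})\ge F_{k+1}-F_{k+m}.$$
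The right side is a sum of $m-1$ consecutive decrements of $F$. Summing with weights therefore gives
$$\sum_{k\ge0}w_k\langle g_{k+1},V_{k+m}\rangle\ge\tfrac{m-1}m(1-o(1))(\Delta-w_m).$$
By (13) and Cauchy–Schwarz,
$$\Delta\lesssim\sum_{k\ge0}w_k\langle g_{k+1},V_k\rangle. \tag{14}$$

**Step 3: removing the heterogeneity.** For $k\ge1$, apply (4) with $c=1$ and $y=x_k+V_k$:
$$\|g_k\|^2+\alpha^2\|v_k\|^2-\delta\|v_k-V_k\|^2\le2\big[\hat F_k-f(y)+\langle\nabla f(y),V_k\rangle\big].$$
We have $f(y)\ge\ell_{k+1}(y)=\hat F_{k+1}+\langle g_{k+1},V_k\rangle$. Since $x_{k-m}=y+(m-1)V_k$, convexity and $f(y)\ge\ell_k(y)$ also give
$$(m-1)\langle\nabla f(y),V_k\rangle\le F_{k-m}-f(y)\le F_{k-m}-F_k+\eta_k-\langle g_k,V_k\rangle.$$
Thus the bracket is at most
$$(\hat F_k-\hat F_{k+1})-\langle g_{k+1},V_k\rangle+\frac{F_{k-m}-F_k}{m-1}+\frac{\eta_k-\langle g_k,V_k\rangle}{m-1}.$$

Sum these four terms over $k\ge1$ with weights $w_k$.

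- The first sum is at most $\Delta$, because $F_k\le\hat F_k\le F_{k-1}$ and $w$ is nondecreasing.
- The second is $\lesssim-\Delta$, by (14) and $V_0=0$.
- The third is at most $\frac m{m-1}(1+o(1))\Delta$.
- The fourth is $O(\Delta/m)$.

Since $\delta\le\alpha^2$, it follows that
$$\|g\|_w^2+\alpha^2\big(\|v\|_w^2-\|v-V\|_w^2\big)\lesssim2\Delta .$$
By (12), $\|g\|_w^2+\alpha^2\|V\|_w^2\lesssim2\Delta$. Put $\xi_k=g_{k+1}-\alpha V_k$. Expanding the square and using (14) again gives
$$\sum_{k\ge0}w_k\|\xi_k\|^2\lesssim2(1-\alpha)\Delta. \tag{15}$$

**Step 4: the rate.** For $k\ge0$, let $d_k=w_{k+2}-w_{k+1}$, which vanishes for $k\ge R-1$. Let $B=\sum_{k\ge0}d_kF_{k+1}$. Summation by parts gives $\Delta\le w_1+B$.

Let $X_k=\frac1m\sum_{j=0}^{m-1}x_{k-j}$. Then $V_k=X_{k-1}-X_k$ and $\|x_k-X_k\|\le\sum_{j=0}^{m-1}\|v_{k-j}\|$. Since $\ell_{k+1}(0)\le0$,
$$\begin{aligned}F_{k+1}\le\hat F_{k+1}&\le\langle g_{k+1},x_k\rangle\\&\le\langle g_{k+1},x_k-X_k\rangle+\langle\xi_k,X_k\rangle+\tfrac\alpha2\big(\|X_{k-1}\|^2-\|X_k\|^2\big).\end{aligned}$$
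Multiply by $d_k$ and sum over $k\ge0$. The first term contributes $o(1)\Delta$, because $d_k=o(1)w_k$. Summing the last term by parts gives
$$B\lesssim\sum_{k=0}^{R-2}\Big[d_k\langle\xi_k,X_k\rangle-\frac\alpha2(d_k-d_{k+1})\|X_k\|^2\Big]\le\sum_{k=0}^{R-2}\frac{d_k^2\,\|\xi_k\|^2}{2\alpha(d_k-d_{k+1})}.$$
Taylor expansion of $t\mapsto t^a$ shows that
$$\frac{d_k^2}{d_k-d_{k+1}}\le\Big(\frac a{1-a}+o(1)\Big)w_k.$$
This includes $k=R-2$, where truncating the weights only enlarges the denominator. By (15),
$$B\lesssim\frac{a(1-\alpha)}{\alpha(1-a)}\,\Delta .$$

The coefficient is less than $1$, because $a<\alpha$. Choose $J$, and then $k_0$, so that it stays below $1$ after the error terms are added. Together with $\Delta\le w_1+B$, this gives $B\le C$. Finally, $B\ge(w_R-w_1)F_R$, so $F_R\le CR^{-a}$. ∎

### B.4 Proof of Proposition 3

Choose $\sigma'\in(0,\sigma)$ with $\alpha':=\sqrt{1-\sigma'^2}\le a$. Carry out Steps 1–3 of B.2 with the constant tolerance $\sigma'$. Put $\theta=1/L$ and $\tilde x_k=x_k+\theta g_k$. Then $\nabla f_\theta(\tilde x_k)=g_k$ and $f_\theta(\tilde x_k)\ge F_k$.

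For $2\le k\le k^*$, the vector
$$\tilde x_{k-1}-\tilde x_k-g_k=-q_kp_k+\theta(g_{k-1}-g_k)$$
is orthogonal to $g_k$. Its norm is at most
$$\Big(\frac{\sigma'}{\alpha'}+\theta\sqrt{G_{k-1}/G_k-1}\Big)\|g_k\|.$$
Here $G_k$ is proportional to $\rho_k/k^2$, so $G_{k-1}/G_k\le(k/(k-1))^2$. Hence (1) holds with tolerance $\sigma$ for $k_1<k\le k^*$, where $k_1$ does not depend on $R$.

By (9), $\psi_k/\psi_R\ge((R+1)/(k+1))^{\alpha'}$. Given $N\ge1$, we can therefore ensure $k^*\ge k_1+N$ with $R=O(N)$. Start the run at $\tilde x_{k_1}$, whose norm is at most $\sqrt{\rho_{k_1}}+\theta\sqrt{G_{k_1}}$, a number independent of $N$. After $N$ rounds, the error is at least $F_R=\Omega(N^{-\alpha'})$. ∎

### B.5 Proof of Theorem 4

Inequalities (3) and (5) hold with $\eta_k=0$ and $s_k=\sigma$. So Lemma 9 and (8) apply. The value $F_0$ only occurs with coefficient zero and may be infinite.

**A potential for the last rounds.** Put $\gamma=1+\sigma$. For a parameter $H$, define
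$$\Omega_j(k)=\frac{H-j}{H+j}F_k+\frac{\gamma j}{(H+j)^2}\|x_k\|^2 .$$
We claim that, for real $j\ge0$,
$$\Omega_j(k)\le\Omega_{j+1}(k-1)\quad\text{if}\quad H\ge j+1\ \text{ and }\ H^2\ge j(j+1)\frac{1+\sigma}{1-\sigma}. \tag{16}$$
For $j>0$, apply Lemma 9 with
$$T=\frac{H^2-j^2}{2\gamma j},\quad T'=\frac{H^2-(j+1)^2}{2\gamma(j+1)},\quad\beta=\sqrt{\frac{j+1}j}\,\frac{H+j}{H+j+1},\quad b=\frac H{\gamma\sqrt{j(j+1)}}.$$
Substitution gives $T=\beta^2T'+b\beta$ and $2(T-T')=\gamma b^2+1/\gamma$. The assumptions in (16) give $T'\ge0$, $\beta>1$ and $b^2\ge1/\alpha^2$. The bracket in Lemma 9 equals
$$b^2\big(\sigma^2\|v_k\|^2-\|g_k-v_k\|^2\big)+\frac{b^2\alpha^2-1}\gamma\langle\gamma v_k-g_k,v_k\rangle\ge0.$$
Multiplying the resulting inequality by $2\gamma j/(H+j)^2$ proves (16). For $j=0$, apply it with $(\epsilon,H+\epsilon)$ in place of $(j,H)$ and let $\epsilon\to0$.

**Joining the two potentials.** Let $t\ge0$ be an integer with $|t-\sigma R/\gamma|\le\frac12$. Put $m=R-t\ge1$ and
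$$H=\sqrt{m^2+\frac{2mt}{1-\sigma}}.$$
The inequality $t\ge\sigma R/\gamma-\frac12$ is equivalent to $H^2\ge m(m-1)\frac{1+\sigma}{1-\sigma}$. So (16) applies for $j=0,\dots,m-1$, and
$$F_R=\Omega_0(R)\le\Omega_m(t)=\frac{2\gamma m}{(H+m)^2}\Big(\frac t{\alpha^2}F_t+\frac12\|x_t\|^2\Big).$$
If $t=0$, this equals $\gamma D^2/(4R)$ and we are done.

If $t\ge1$, put $u=t/R$. Since $t\le2(t-\frac12)$, we have $u\le\bar u:=2\sigma/\gamma<1$. By (8), $F_R\le h(u)D^2R^{-\alpha}$, where
$$h(u)=\frac{u^{1-\alpha}}{(P+Q)^2},\qquad P=\sqrt{1-\sigma+\gamma u},\qquad Q=\sqrt{(1-\sigma)(1-u)}.$$
Differentiation gives
$$\frac{uh'(u)}{h(u)}=\frac{1-\sigma}{PQ}-\alpha.$$
This is nonnegative, because $2\alpha PQ\le(1-\sigma)P^2+(1+\sigma)Q^2=2(1-\sigma)$. At $u=\bar u$ we have $P+Q=2/\sqrt\gamma$. Therefore $h(u)\le h(\bar u)\le\gamma/4$. ∎

### B.6 Proofs of Corollaries 6 and 7

**Corollary 6.** For any sequence with $\sup_ks_k<1$, definition (2) gives
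$$T_R\,\Gamma_R(\mathbf s)=T_1\prod_{k=2}^R\Big(1+\frac{1-\alpha_k}{\alpha_k^2T_{k-1}}\Big).$$
Here $T_k=\Theta(k)$ and $s_k^2/2\le1-\alpha_k\le s_k^2$. So $R\,\Gamma_R(\mathbf s)$ is bounded if and only if $\sum_ks_k^2/k<\infty$. Apply this to the two bounds of Theorem 5. ∎

**Corollary 7.** Take $\sigma_r=1/(2\ln(r+2))$ and $\delta=1/2$, so that Corollary 6 applies. It remains to ensure (1).

Let $z$ minimize $\phi_{i,r}$, and put $q=L/(L+\lambda)$. After $K$ gradient steps of size $1/(L+\lambda)$ from $x_{r-1}$, the iterate $y$ satisfies $\|y-z\|\le q^K\|x_{r-1}-z\|$. Hence
$$\|\nabla\phi_{i,r}(y)\|\le(L+\lambda)q^K\|x_{r-1}-z\|,\qquad\|y-x_{r-1}\|\ge(1-q^K)\|x_{r-1}-z\|.$$
Test (1) therefore holds once $q^K\le\sigma_r\lambda/(2(L+\lambda))$. It suffices to take
$$K_r=\Big\lceil\frac{L+\lambda}\lambda\ln\frac{2(L+\lambda)}{\sigma_r\lambda}\Big\rceil ,$$
which has the stated order. ∎
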